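# Multi-label Multiple Kernel Learning by Sampled Cutting Planes: Faster Convergence and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-label multiple kernel learning (ML-MKL) selects one kernel combination for $m$ classes, and its cost is usually counted in calls to an SVM solver. For the worst-class formulation, Bucak, Jin and Jain bounded the duality gap after $T$ calls at the rate $T^{-1/2}$. We give an algorithm whose expected gap is $\tilde O(G(1/T+m^2/T^2))$ for $T\ge m$, where $G$ bounds the partial derivatives of the class losses. It needs no further assumption on the kernels and depends only logarithmically on their number. With $\kappa=G/\epsilon$, it reaches gap $\epsilon$ in $\tilde O(m\sqrt\kappa+\kappa)$ calls. This improves both terms of $\tilde O(m\kappa^{2/3}+\kappa^2)$, the best bound known for a maximum of Lipschitz convex functions. Lower bounds built from actual SVM problems show that our bound is optimal up to logarithms when $m\le\sqrt\kappa$ or $m\ge\kappa^2$, and within $\tilde O(\kappa^{1/6})$ of optimal for every $m$.

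## 1 Introduction

In object recognition, each way of describing an image gives a kernel, and multiple kernel learning (MKL) learns how to weight these kernels. Many MKL algorithms are *wrappers*: they propose weights, call an SVM solver, and revise the weights. Examples are semi-infinite programming [2], SimpleMKL [3] and the level method [4]. With $m$ classes, each of their iterations takes $m$ calls.

Bucak, Jin and Jain [1] instead minimize the loss of the worst class, and solve one sampled SVM per iteration. Their main theorem bounds the expected duality gap, and their corollary states the rate $O(nm^{1/3}\sqrt{(\ln m)/T})$ for $n$ training instances. That corollary sets a smoothing probability to $m^{2/3}$, which exceeds one. With an admissible value, their theorem gives $O(nm\sqrt{(\ln m)/T})$.

Later work treats the maximum of $m$ general convex functions. Write $\kappa$ for the ratio of the problem's scale to the target accuracy $\epsilon$. Stochastic primal-dual methods take $\tilde O(m\kappa^2)$ calls [5, 6]. In Euclidean geometry, [7] obtains $\tilde O(m\kappa^{2/3}+\kappa^{8/3})$ and the lower bound $\Omega(m\kappa^{2/3}+\kappa^2)$, which [8] matches up to logarithms. On the simplex, [9] obtains $\tilde O(m(L/\epsilon)^{1/3}+\kappa^2)$ when the gradients are $L$-Lipschitz. For SVM losses, however, $L$ is not bounded in terms of the size of the gradients. The guarantees in [7, 8, 9] are primal, and [10] studies how to recover dual solutions. Classical cutting-plane methods [11] take $\tilde O(ms)$ calls for $s$ kernels and remain preferable when $s$ is small.

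We show that $\tilde O(m\sqrt\kappa+\kappa)$ calls suffice for the full duality gap of ML-MKL. In particular, up to $\sqrt\kappa$ classes can be handled at nearly the worst-case cost of one class. We also prove that every randomized wrapper needs

$$\Omega\big(\kappa+m\kappa^{1/3}+m\min\{\sqrt\kappa,\,m^{1/4}\}\big)$$

calls, so neither exponent of $\kappa$ in the upper bound can be lowered.

Several ingredients come from earlier work. We use softmax smoothing [12] inside small balls, as in [7, 9]. Our first proposition is a form of relative smoothness [13, 14], and square-root weights have been used to smooth the group lasso [15]. Refreshing one component's cutting-plane model at a time appears in [16]. Our estimate of the progress per call adapts stochastic dual coordinate ascent with importance sampling [17, 18]. The $\Omega(\kappa)$ bound realizes, with SVMs, the shifted-coordinate construction used for entropy-smooth functions in [19]. Hiding the links of a chain among many components is due to [7].

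Section 2 gives the algorithm and its convergence rate, Section 3 gives the lower bounds, and Section 4 concludes. All proofs are in the supplement that follows the references.

## 2 Multi-label Multiple Kernel Learning (ML-MKL)

Let $K^1,\dots,K^s$ be positive semidefinite $n\times n$ kernel matrices, and let $y^k\in\{-1,+1\}^n$ be the labels of class $k$. Let $\mathcal P$ and $\Gamma$ be the probability simplices in $\mathbb R^s$ and $\mathbb R^m$. The loss of class $k$ under kernel weights $p\in\mathcal P$ is

$$H_k(p)=\max_{\alpha\in[0,C]^n}\Big\{\mathbf 1^\top\alpha-\sum_a p_a\,g_{k,a}(\alpha)\Big\},\qquad g_{k,a}(\alpha)=\tfrac12(\alpha\circ y^k)^\top K^a(\alpha\circ y^k).\tag{1}$$

The problem of [1] is

$$\min_{p\in\mathcal P}\max_{\gamma\in\Gamma}\Big\{\mathcal L(p,\gamma)=\sum_k\gamma_kH_k(p)\Big\}.\tag{2}$$

We write $H=\max_kH_k$ and $H^*=\min_{\mathcal P}H$.

A *call* $(k,q)$, with $q\in\mathcal P$, solves (1) at $q$. For the solution $\alpha$, it returns the affine function $\ell(p)=\mathbf 1^\top\alpha-g^\top p$, where $g_a=g_{k,a}(\alpha)$. We refer to $\ell$ as a *cut at $q$* and to $g$ as its *slope*. It satisfies $\ell\le H_k$ and $\ell(q)=H_k(q)$.

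Let $G>0$ be a known number such that all slopes lie in $[0,G]^s$. One can always take

$$G=\lambda_0nC^2/2,\qquad\lambda_0=\max_a\lambda_{\max}(K^a).$$

### 2.1 A Cutting-Plane Framework for Multi-label MKL

Let $D(p,q)=\sum_ap_a\ln(p_a/q_a)$. The algorithm relies on two properties of SVM cuts: their error is controlled by $D$, and the error in turn controls how much the slope has changed.

**Proposition 1.** *Let $\ell$ be a cut of class $k$ at $q$ with slope $g$, and let $g'$ be the slope of a cut of class $k$ at $p$. Then*

$$\frac1{4G}\sum_ap_a(g_a-g'_a)^2\ \le\ H_k(p)-\ell(p)\ \le\ 8G\,D(p,q).$$

Let $M_k$ be the maximum of the cuts stored for class $k$. For a temperature $\tau>0$, define

$$F(p)=\tau\ln\sum_ke^{H_k(p)/\tau},\qquad M(p)=\tau\ln\sum_ke^{M_k(p)/\tau},\qquad\rho=\frac{\tau}{8G}.$$

Then $M\le F$ and $H\le F\le H+\tau\ln m$. Given a center $z\in\mathcal P$ with positive entries and a weight $\mu>0$, the *master problem* is

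$$\Psi=\min\{M(p)+\mu D(p,z):\ p\in\mathcal P,\ D(p,z)\le\rho\}.\tag{3}$$

Let $x$ be its solution, and define $\gamma\in\Gamma$ by $\gamma_k\propto e^{M_k(x)/\tau}$. Let $\nu\ge\mu$ equal $\mu$ plus a Lagrange multiplier of the constraint $D(p,z)\le\rho$, so that

$$(\nu-\mu)D(x,z)=(\nu-\mu)\rho.\tag{4}$$

**Proposition 2.** *The point $x$ has positive entries. For each $k$ there is a convex combination $\ell_k$ of stored cuts of class $k$, all equal to $M_k(x)$ at $x$, such that $\bar\ell=\sum_k\gamma_k\ell_k$ satisfies*

$$\bar\ell(u)-\bar\ell(x)=\nu\,[D(x,z)+D(u,x)-D(u,z)]\qquad\text{for all }u\in\mathcal P.\tag{5}$$

As in [1], we sample a class from a mixture of $\gamma$ and the uniform distribution. The sampled SVM contributes a new cut.

**Proposition 3.** *Suppose a cut at $z$ is stored for every class. Then $0\le F(x)-M(x)\le\tau$. Draw class $j$ with probability $\gamma'_j=\gamma_j/2+1/(2m)$, store its cut at $x$, and let $\Psi^+$ be the new value of (3). Then*

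$$\mathrm E[\Psi^+]-\Psi\ \ge\ \frac{F(x)-M(x)}{8m+64G/\mu}.$$

The algorithm refines the model in this way and then moves the center to $x$. We call it **Multi-label Multiple Kernel Learning by Sampled Cuts**, or **ML-MKL-SC**.

---

**Algorithm 1** ML-MKL-SC

1. **Input:** $G$ and the number of stages $J$.
2. **Initialization:** call every class at $\hat p=\mathbf 1/s$, and let $\hat\gamma$ be a point mass on a class of largest loss.
3. **For** $\varepsilon=G/2,\,G/4,\dots,G/2^J$, run the following stage.
   - Set $\Lambda=\ln(sG/\varepsilon)$, $\ \tau=\varepsilon/(4\ln 2m)$, $\ \rho=\tau/(8G)$, $\ N=\lceil\sqrt{12\Lambda/\rho}\,\rceil$ and $\mu_0=\varepsilon/(N\rho)$.
   - Let $I$ be the least nonnegative integer with $2^I\mu_0\ge8G$.
   - Set $z_1=(1-\varepsilon/G)\hat p+(\varepsilon/G)\mathbf 1/s$.
   - **For** $t=1,\dots,N$, perform step $t$:
     - Store a cut at $z_t$ for every class.
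     - Run Refine$(z_t,2^i\mu_0)$ for $i=I,I-1,\dots,0$.
     - Let $(z_{t+1},\gamma^t,\nu_t)$ be the output of the last run.
   - With $A=\sum_t1/\nu_t$, set $\hat p=\sum_tz_{t+1}/(A\nu_t)$ and $\hat\gamma=\sum_t\gamma^t/(A\nu_t)$.
4. **Output** $(\hat p,\hat\gamma)$.

**Refine$(z,\mu)$** repeats the following round until it returns.

1. Solve (3) to obtain $(x,\gamma,\nu)$.
2. With probability $1/m$, run a test: compute $F(x)$ by $m$ calls, without storing their cuts, and return $(x,\gamma,\nu)$ if $F(x)-M(x)\le\mu\rho$.
3. Draw $j\sim\gamma'$ and store the cut of class $j$ at $x$.

---

Following [1], we count SVM calls. Each round also solves (3), a convex program in $s$ variables that involves only the stored cuts. We assume that the SVMs and (3) are solved exactly.

### 2.2 Convergence Analysis

We use the same criterion as [1], the duality gap

$$\Delta(p,\gamma)=\max_{\gamma'\in\Gamma}\mathcal L(p,\gamma')-\min_{p'\in\mathcal P}\mathcal L(p',\gamma)\ \ge\ H(p)-H^*.$$

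The next two propositions give the cost of a step and the accuracy of a stage.

**Proposition 4.** *Given the past, each step makes at most $51m(I+1)+768G/\mu_0$ calls in expectation.*

**Proposition 5.** *The initial pair has $\Delta\le G$. A stage that starts with $\Delta\le2\varepsilon$ ends with $\Delta\le\varepsilon$.*

**Theorem 1.** *Let $0<\epsilon\le G/2$ and $\kappa=G/\epsilon$, and put $\bar\kappa=\kappa\ln(s\kappa)$. With $J=\lceil\log_2\kappa\rceil$, Algorithm 1 terminates almost surely, and its output satisfies $\Delta(\hat p,\hat\gamma)\le\epsilon$. The expected number of SVM calls is $O(\Phi(\kappa))$, where*

$$\Phi(\kappa)=\bar\kappa+m\sqrt{\bar\kappa\ln(2m)}\;\ln\bar\kappa .$$

**Corollary 1.** *For every budget $T\ge m$, a restarted version of Algorithm 1 makes at most $T$ calls and achieves*

$$\mathrm E[\Delta(\hat p,\hat\gamma)]=O\left(G\ln(2sT)\Big[\frac1T+\frac{m^2\ln^3(2T)}{T^2}\Big]\right).$$

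The implied constants are absolute. If $\lambda_0$ and $C$ are held fixed, as in [1], the rate is $\tilde O(n/T+nm^2/T^2)$.

## 3 Lower Bounds

Formally, a *wrapper* is a possibly randomized algorithm that knows $m,s,n,C,G$ and accesses the data only through calls. Algorithm 1 and the algorithm of [1] are both wrappers.

**Theorem 2.** *Let $G>0$ and let $R\ge2$ be an integer. In each case below, for every wrapper that respects the call budget, there is an instance of (2) on which its output has at least the stated error $H(\hat p)-H^*$ with probability at least $1/2$.*

| Case | Classes and kernels | Call budget | Error |
|---|---|---|---|
| (a) | $m\ge1,\ s\ge33R^3$ | $R-1$ | $G/(9R)$ |
| (b) | $s\ge m\ge16R^4$ | $mR/40$ | $G/(288R^2)$ |
| (c) | $m\ge4R,\ s\ge16R^5$ | $mR/40$ | $G/(288R^3)$ |

**Corollary 2.** *Let $\kappa=G/\epsilon$ exceed a sufficiently large absolute constant, and let $s\ge m+\kappa^3$. A wrapper that always achieves $\Delta\le\epsilon$ has worst-case expected cost*

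$$\Omega\big(\kappa+m\kappa^{1/3}+m\min\{\sqrt\kappa,m^{1/4}\}\big).$$

Before rescaling, the instances in (b) and (c) have $C=1$, $\lambda_0\le8$ and $G=4n$. Taking $R=2$ and $s=512$ in (c), the expected gap is still $\Omega(n)$ after $m/20$ calls. Hence no wrapper attains the rate $O(nm^{1/3}\sqrt{(\ln m)/T})$ stated in [1], even with a constant that depends on $s$, $C$ and $\lambda_0$.

## 4 Conclusion and Future Work

We have shown that worst-class ML-MKL can be solved with $\tilde O(m\sqrt\kappa+\kappa)$ SVM calls. When there are many kernels, this is optimal for wrappers up to logarithms if $m\le\sqrt\kappa$ or $m\ge\kappa^2$. Two questions remain. First, between these ranges our upper and lower bounds differ by a factor of up to $\tilde O(\kappa^{1/6})$. Second, the master problem costs more than the closed-form update of [1]. Its inexact solution and its practical running time have not been studied here.

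## Supplement A: Proofs for Section 2

### Proof of Proposition 1

Let $\alpha$ and $\alpha'$ be the solutions at $q$ and $p$, and let $\ell'$ be the cut at $p$. Define the seminorms $\|v\|_a^2=(v\circ y^k)^\top K^a(v\circ y^k)$. Since $\|\alpha\|_a,\|\alpha'\|_a\le\sqrt{2G}$,

$$|g_a-g'_a|=\tfrac12\big|\|\alpha\|_a^2-\|\alpha'\|_a^2\big|\le\sqrt{2G}\,\|\alpha-\alpha'\|_a .$$

Expand the quadratic in (1) around its maximizer $\alpha'$. The first-order term in the feasible direction $\alpha-\alpha'$ is nonpositive, so

$$H_k(p)-\ell(p)\ge\tfrac12\sum_ap_a\|\alpha-\alpha'\|_a^2\ge\frac1{4G}\sum_ap_a(g_a-g'_a)^2 .$$

This is the first inequality. Adding it to its counterpart with $p$ and $q$ exchanged gives

$$V:=[H_k(p)-\ell(p)]+[H_k(q)-\ell'(q)]\ge\frac1{4G}\sum_a(p_a+q_a)(g_a-g'_a)^2 .$$

We also have $V=(g-g')^\top(p-q)$. By Cauchy–Schwarz, omitting indices with $p_a=q_a=0$,

$$V^2\le4GV\sum_a\frac{(p_a-q_a)^2}{p_a+q_a}\le8GV\sum_a(\sqrt{p_a}-\sqrt{q_a})^2 .$$

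By Jensen's inequality, $D(p,q)\ge-2\ln\sum_a\sqrt{p_aq_a}\ge\sum_a(\sqrt{p_a}-\sqrt{q_a})^2$. Hence $H_k(p)-\ell(p)\le V\le8G\,D(p,q)$. ∎

### Proof of Proposition 2

Since $D(z,z)=0<\rho$, Slater's condition holds. A multiplier therefore exists, and $x$ minimizes $M+\nu D(\cdot,z)$ over $\mathcal P$. As $M$ is finite and convex on $\mathbb R^s$, there is $\zeta\in\partial M(x)$ such that $x$ minimizes $\zeta^\top u+\nu D(u,z)$ over $\mathcal P$.

By the chain rule, $\zeta=\sum_k\gamma_k\nabla\ell_k$, where each $\ell_k$ is a convex combination of cuts of class $k$ that are active at $x$. The minimizer has the form $x_a\propto z_ae^{-\zeta_a/\nu}>0$. Hence $\zeta^\top(u-x)=-\nu\sum_a(u_a-x_a)\ln(x_a/z_a)$, which is (5). ∎

### Proof of Proposition 3

Put $r_k=H_k(x)-M_k(x)$. Proposition 1, applied to the cut at $z$, gives $0\le r_k\le8G\rho=\tau$. Therefore

$$0\le F(x)-M(x)=\tau\ln\sum_k\gamma_ke^{r_k/\tau}\le\min\Big\{\tau,\ 2\sum_k\gamma_kr_k\Big\}.\tag{6}$$

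Fix $j$, let $\ell'$ be its new cut, and write

$$\ell'(u)-\ell_j(u)=r_j+w^\top(u-x).$$

Then $\|w\|_\infty\le G$. Every cut entering $\ell_j$ has error $r_j$ at $x$. Proposition 1 and convexity of the square therefore give $\sum_ax_aw_a^2\le4Gr_j$.

Let $\eta_j=\min\{\gamma_j,\mu/(8G)\}$. The new model of class $j$ is at least $\ell_j+(\eta_j/\gamma_j)(\ell'-\ell_j)$, and the model of any other class $k$ is at least $\ell_k$. The softmax is convex, with gradient $\gamma$ at $(M_k(x))_k$. So the new model $M^+$ satisfies

$$M^+(u)\ge M(x)+\bar\ell(u)-\bar\ell(x)+\eta_j\,[r_j+w^\top(u-x)].$$

For $u$ with $D(u,z)\le\rho$, equations (4) and (5) give

$$\bar\ell(u)-\bar\ell(x)+\mu D(u,z)\ge\nu D(x,z)-(\nu-\mu)\rho+\nu D(u,x)\ge\mu D(x,z)+\mu D(u,x).$$

Combining the last two displays,

$$\begin{aligned}
\Psi^+-\Psi&\ge\eta_jr_j+\min_{u\in\mathcal P}\{\mu D(u,x)+\eta_jw^\top(u-x)\}\\
&=\eta_jr_j-\eta_jw^\top x-\mu\ln\sum_ax_ae^{-\eta_jw_a/\mu}\\
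&\ge\eta_jr_j-\frac{\eta_j^2}{\mu}\sum_ax_aw_a^2\ \ge\ \frac{\eta_jr_j}2 .
\end{aligned}$$

The third line uses $e^{-v}\le1-v+v^2$ for $|v|\le1$, and $\ln(1+v)\le v$.

Since $\gamma'_j\ge1/(2m)$ and $\gamma'_j\ge\gamma_j/2$,

$$\gamma'_j\eta_j\ge\frac{\gamma_j}2\min\Big\{\frac1m,\frac{\mu}{8G}\Big\}\ge\frac{\gamma_j}{2(m+8G/\mu)}.$$

Averaging over $j$ and applying (6) completes the proof. ∎

### Proof of Proposition 4

Fix the center $z$. Write $\Psi_\mu$ for the current value of (3), and $\Psi^*_\mu$ for its value with $F$ in place of $M$. Storing a cut never decreases $\Psi_\mu$, and

$$0\le\Psi^*_\mu-\Psi_\mu\le F(x)-M(x).$$

We claim that every run Refine$(z,\mu)$ starts with $\Psi^*_\mu-\Psi_\mu\le3\mu\rho$. In the first run $\mu\ge8G$, so the difference is at most $\tau\le\mu\rho$. In a later run, the preceding one ended with $\Psi^*_{2\mu}-\Psi_{2\mu}\le2\mu\rho$. The claim then follows from $\Psi^*_\mu\le\Psi^*_{2\mu}$ and $\Psi_\mu\ge\Psi_{2\mu}-\mu\rho$.

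Call a round *bad* if $F(x)-M(x)>\mu\rho$. By Proposition 3, a bad round raises $\Psi_\mu$ by at least $\mu\rho/(8m+64G/\mu)$ in conditional expectation. The total rise is at most $3\mu\rho$, so the expected number of bad rounds is at most $24m+192G/\mu$. Every other round returns with probability $1/m$, so the expected number of those is at most $m$.

A round makes at most two calls in conditional expectation. One run therefore costs at most $50m+384G/\mu$ expected calls. Summing over $\mu=2^i\mu_0$ and adding the $m$ calls at $z$ proves the bound. ∎

### Proof of Proposition 5

Let $k$ be the class chosen at initialization. Its cut at $\mathbf 1/s$ shows that $H_k(u)\ge H(\mathbf 1/s)-G$ for all $u\in\mathcal P$. So the initial gap is at most $G$.

Now consider a stage with starting point $\hat p$. If $g$ is the slope of class $k$ at $z_1$, then

$$H_k(z_1)\le H_k(\hat p)+(\varepsilon/G)\,g^\top(\hat p-\mathbf 1/s)\le H_k(\hat p)+\varepsilon .$$

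Thus $F(z_1)\le H^*+3\varepsilon+\tau\ln m\le H^*+4\varepsilon$. Every entry of $z_1$ is at least $\varepsilon/(sG)$, so $D(u,z_1)\le\Lambda$ for all $u\in\mathcal P$.

*The total weight $A$ is large.* Take $M$ and $\bar\ell$ at the end of step $t$. The test guarantees $M(z_{t+1})\ge F(z_{t+1})-\mu_0\rho$. We use that $\nabla\bar\ell\in\partial M(z_{t+1})$, then (5) with $u=z_t$, and then (4):

$$F(z_t)\ge M(z_t)\ge M(z_{t+1})+\nu_tD(z_{t+1},z_t)\ge F(z_{t+1})-\mu_0\rho+(\nu_t-\mu_0)\rho .$$

Summing over $t$ and using $F\ge H^*$ gives $\rho\sum_t\nu_t\le4\varepsilon+2N\mu_0\rho=6\varepsilon$. By Cauchy–Schwarz,

$$A\ge\frac{N^2}{\sum_t\nu_t}\ge\frac{N^2\rho}{6\varepsilon}\ge\frac{2\Lambda}{\varepsilon}.$$

*The gap is small.* Since $\Lambda\ge\ln2$ and $1/\rho\ge64\ln2$, we have $N\ge4$, and so $\mu_0\rho\le\varepsilon/4$. Therefore

$$\bar\ell(z_{t+1})=M(z_{t+1})+\tau\sum_k\gamma^t_k\ln\gamma^t_k\ge H(z_{t+1})-\mu_0\rho-\tau\ln m\ge H(z_{t+1})-\frac\varepsilon2 .$$

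For every $u\in\mathcal P$ we have $\mathcal L(u,\gamma^t)\ge\bar\ell(u)$, so (5) yields

$$H(z_{t+1})-\mathcal L(u,\gamma^t)\le\frac\varepsilon2+\nu_t\,[D(u,z_t)-D(u,z_{t+1})].$$

Average these inequalities with weights $1/(A\nu_t)$. Since $H$ is convex and $\mathcal L$ is linear in $\gamma$, the new pair satisfies $H(\hat p)-\mathcal L(u,\hat\gamma)\le\varepsilon/2+\Lambda/A\le\varepsilon$ for every $u$. ∎

### Proof of Theorem 1

Proposition 5 gives $\Delta\le G/2^J\le\epsilon$.

In the stage with $\varepsilon=G/2^j$, put $b=2^j\Lambda\ge2\ln2$. Then

$$N=\big\lceil\sqrt{384\,b\ln2m}\,\big\rceil,\qquad \frac{8G}{\mu_0}=\frac N{4\ln2m},\qquad I+1=O(\ln b).$$

By Proposition 4, the expected cost of the stage, given the past, is at most

$$51mN(I+1)+\frac{24N^2}{\ln2m}\le W_j:=c_0\Phi(2^j)$$

for an absolute constant $c_0$. We have $W_1\ge m$ and $W_{j+1}\ge\sqrt2\,W_j$. The total expected cost is therefore $O(W_J)=O(\Phi(\kappa))$. In particular, the algorithm terminates almost surely. ∎

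### Proof of Corollary 1

Restart stage $j$ from its initial state whenever it is about to exceed $2W_j$ calls. When the budget $T$ runs out, output the pair from the last completed stage, or the initial pair if there is none.

By Markov's inequality, each attempt succeeds with conditional probability at least $1/2$. So the number of attempts at any stage has a third moment bounded by an absolute constant. Let $Z_j$ be the number of calls needed to finish stage $j$ if the budget is ignored. Minkowski's inequality and the geometric growth of $W_j$ give $\mathrm E[Z_j^3]=O(W_j^3)$.

If $W_J\le T$, it follows that $\Pr(Z_j>T)=O(2^{-3(J-j)/2})$ for $j\le J$. Hence

$$\mathrm E[\Delta]\le\frac G{2^J}+\sum_{j=1}^J\frac G{2^j}\Pr(Z_j>T)=O\Big(\frac G{2^J}\Big).$$

Let $U=\ln(2sT)\,[1/T+m^2\ln^3(2T)/T^2]$, and let $c_1$ be a large absolute constant. If $2c_1U>1$, output the initial pair, whose gap is at most $G=O(GU)$. Otherwise take the largest $J\ge1$ with $2^Jc_1U\le1$. Then $2^J\le T$ and $\Phi(2^J)\le T/c_1+T/\sqrt{c_1}$. So $W_J\le T$ for $c_1$ large enough, and $\mathrm E[\Delta]=O(G/2^J)=O(GU)$. ∎

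## Supplement B: Proofs for Section 3

Replacing $(K^a,C)$ by $(K^a/c,\,cC)$ multiplies all losses and slopes by $c$. It therefore suffices to treat $C=1$ and one value of $G$ in each case. We fix the wrapper's randomness and draw the instance at random. Averaging then gives a single hard instance.

We use one elementary fact. Let $B$ be positive semidefinite, and let $Q=\min_\beta\beta^\top B\beta$ over probability vectors $\beta$. If $Q\ge1$, optimizing along rays gives

$$\max_{0\le v\le\mathbf 1}\big\{\mathbf 1^\top v-\tfrac12v^\top Bv\big\}=\frac1{2Q},\tag{7}$$

and the maximizers are the vectors $\beta/Q$ with $\beta$ a minimizer.

### Proof of Theorem 2(a)

Take $n=R$ and $\delta=1/(8R^2)$, and let all labels be $+1$. Draw distinct kernel indices $a_1,\dots,a_R$ uniformly, and define

$$\alpha^\top K^a\alpha=\Big(\sum_i(1+i\delta)\alpha_i\Big)^2+\Big(\mathbf 1^\top\alpha+\sum_i\mathbb 1[a=a_i]\,\alpha_i\Big)^2 .$$

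By (7), $H(p)=1/(2Q(p))$, where $Q(p)\ge2$ is the minimum over probability vectors of

$$q_p(\beta)=\Big(1+\delta\sum_ii\beta_i\Big)^2+1+\sum_ip_{a_i}(2\beta_i+\beta_i^2).$$

Each slope entry is $\beta^\top K^a\beta/(2Q^2)\le6/8$, so $G=1$ is valid.

Suppose $p_{a_t}<\delta/2$. For $i>t$ we have $\partial_iq_p-\partial_tq_p\ge2\delta-4p_{a_t}>0$. Every minimizer is therefore supported on $\{1,\dots,t\}$. The minimizer is always unique, because $q_p$ is strictly convex on the face $\{1,\dots,t_0\}$, where $t_0$ is the first index with $p_{a_{t_0}}=0$, or $R$ if there is none. So when $p_{a_t}<\delta/2$, the cut at $p$ depends only on $a_1,\dots,a_t$.

Pad the run to $R-1$ calls and regard the output as query number $R$. Simulate the wrapper, answering call $t$ by minimizing over the face $\{1,\dots,t\}$. Query $t$ then depends only on $a_1,\dots,a_{t-1}$, so it has $p_{a_t}\ge\delta/2$ with probability at most $2/(\delta(s-R))$. These probabilities sum to at most $16R^3/(s-R)\le1/2$.

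Outside these events, the simulation agrees with the true run and $\hat p_{a_R}<\delta/2$. Putting all of $\beta$ on index $R$ gives

$$Q(\hat p)\le(1+\delta R)^2+1+\tfrac32\delta\le2+\frac1{2R}.$$

Uniform weights on $a_1,\dots,a_R$ give $Q\ge2+2/R$. The error is thus at least

$$\frac1{4+1/R}-\frac1{4+4/R}\ge\frac1{9R}.\qquad∎$$

### Proof of Theorem 2(b) and (c)

*The chain.* Draw distinct classes $k_1,\dots,k_R$ uniformly. Define $2\times2$ matrices by

$$v^\top B^{k,a}v=\delta(v_1+2v_2)^2+c_{k,a}(v_1+v_2)^2+(v_1+d_{k,a}v_2)^2 ,$$

with the following parameters.

- In (b), let $\delta=1/(4R^2)$, $S=m$ and $a_t=k_t$. Set $c_{k,a}=1+\mathbb 1[a=k]-\mathbb 1[k=k_1]/R$.
- In (c), let $\delta=1/(4R^3)$ and $S=s$. Draw distinct kernel indices $a_1,\dots,a_R$ uniformly and independently of the $k_t$. Set $c_{k_1,a}=1+\mathbb 1[a=a_1]-1/R$, and $d_{k_t,a_t}=2$ for $t\ge2$.
- In both cases, set $d_{k_t,a_{t-1}}=0$ for $t\ge2$. All remaining $c_{k,a}$ and $d_{k,a}$ equal $1$.

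Every $B^{k,a}$ is positive definite with trace at most $8$, and $\delta S\ge4R^2$. Write $B^k(p)=\sum_ap_aB^{k,a}$.

*Shared kernels.* Let $\bar m\in[m,2m)$ be a power of two. Take distinct rows $h_1,\dots,h_m$ of a Hadamard matrix of order $\bar m$, and set

$$n=2\bar m,\qquad K^a=\frac1{\bar m}\sum_lB^{l,a}\otimes h_lh_l^\top,\qquad y^k=\mathbf 1_2\otimes h_k .$$

The $h_l$ are orthogonal, so $\lambda_0\le8$ and $G=8\bar m$ is valid.

Fix a class $k$, and put $v^l_i=\bar m^{-1}\sum_j\alpha_{ij}h_k(j)h_l(j)$. The objective in (1) equals

$$\bar m\Big[\mathbf 1^\top v^k-\tfrac12\sum_l(v^l)^\top B^l(p)\,v^l\Big].$$

Here $v^k\in[0,1]^2$. Choosing $\alpha_{ij}$ independent of $j$ attains any such $v^k$ with $v^l=0$ for all $l\ne k$. By positive definiteness, every solution has $v^l=0$ for $l\ne k$, and $v=v^k$ is the unique maximizer in (7) for $B^k(p)$. The slope has entries $\bar m\,v^\top B^{k,a}v/2$.

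*The losses.* Let $x$ be the mass of $p$ on $\{a:d_{k,a}=0\}$, and let $w$ be $\delta$ plus its mass on $\{a:d_{k,a}=2\}$. For $\beta=(1-b,b)$,

$$\beta^\top B^k(p)\beta=\sum_ap_ac_{k,a}+1+\delta-x-w+x(1-b)^2+w(1+b)^2 .$$

The minimum over $b\in[0,1]$ is attained at $b=(x-w)_+/(x+w)$ and equals

$$Q_k(p)=\sum_ap_ac_{k,a}+1+\delta-\psi(x,w),\qquad\psi(x,w)=\frac{(x-w)_+^2}{x+w}.$$

We have $x-3w\le\psi(x,w)\le x$, and $x=0$ for class $k_1$. So $Q_k\ge1$ for every $k$, and $H_k=\bar m/(2Q_k)$.

If $x\le\delta$, then $v_2=0$, and the cut is the one that would be returned if every $d_{k,a}$ were $1$. Call this the *plain cut*. It depends on the random instance only through $(k_1,a_1)$.

*A good output must put weight on $a_R$.* Uniform weights on $a_1,\dots,a_R$ give $Q_k\ge2+\delta$ for all $k$. We claim that $p_{a_R}\le\delta$ forces $\min_kQ_k(p)\le2$.

In (b), the bound $\psi(x,\delta)\ge x-3\delta$ telescopes along the chain:

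$$\sum_tQ_{k_t}(p)\le R(2+\delta)-\frac1R+p_{a_R}+3\delta(R-1)\le2R .$$

In (c), suppose that every $Q_k(p)$ exceeds $2$. Then $p_{a_1}>1/R-\delta$, and $\psi(p_{a_{t-1}},p_{a_t}+\delta)<\delta$ for $t\ge2$. Since $\psi(x,w)\ge(\sqrt x-\sqrt w)_+^2$, we get $\sqrt{p_{a_{t-1}}}\le\sqrt{p_{a_t}}+2\sqrt\delta$. Hence

$$R^{-1/2}<\sqrt{p_{a_1}}+\sqrt\delta\le2R\sqrt\delta=R^{-1/2},$$

a contradiction.

In both cases, then, $p_{a_R}\le\delta$ implies

$$H(p)-H^*\ge\frac{\bar m}4-\frac{\bar m}{2(2+\delta)}\ge\frac{\bar m\delta}9=\frac{G\delta}{72},$$

which is the error stated in the theorem.

*Finding $a_R$ is slow.* Simulate the wrapper with a counter $t$, initially $1$. On a call $(k,p)$ with $t<R$, first increment the counter if $k=k_{t+1}$, or if this is the $\lceil m/4\rceil$-th call since the counter took its current value. Then return the true cut if $k\in\{k_1,\dots,k_t\}$, and the plain cut otherwise.

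Condition on the simulated history, the counter's history and $(k_i,a_i)_{i\le t}$. The class $k_{t+1}$ is uniform among the classes outside $\{k_1,\dots,k_t\}$ that have not been called since the counter reached $t$. There are at least $m-R-m/4\ge m/2$ of these. Each later $k_i$, given its predecessors, is uniform on at least $m/2$ classes. Each $a_i$ with $i>t$ takes any given value with probability at most $2/S$, and in (c) these indices remain independent of the classes.

We bound three events for a run of $T\le mR/40$ calls.

1. *The counter reaches $R$.* The expected number of increments is at most $2T/m+4T/m\le3R/20$. Since $R-1\ge R/2$, this event has probability at most $3/10$.

2. *Some simulated answer is wrong.* This requires $k=k_i$ and $p_{a_{i-1}}>\delta$ for some $i\ge t+2$, where $t$ is the counter before the call. At most $1/\delta$ entries of $p$ exceed $\delta$. The total probability is therefore at most
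$$TR\cdot\frac2m\cdot\frac2{\delta S}\le\frac1{40}.$$

3. *The counter ends below $R$, but $\hat p_{a_R}>\delta$.* This has probability at most $2/(\delta S)\le1/8$.

The three bounds sum to less than $1/2$. Outside these events, the simulation agrees with the true run and $\hat p_{a_R}\le\delta$. ∎

### Proof of Corollary 2

Stop the wrapper after three times its worst-case expected cost. By Markov's inequality, it still achieves error at most $\epsilon$ with probability at least $2/3$ on every instance.

In each case of Theorem 2, choose the largest $R$ that meets the condition on $m$ and makes the stated error exceed $\epsilon$. The conditions on $s$ follow from $s\ge m+\kappa^3$. The three cases give

$$\Omega(\kappa),\qquad\Omega\big(m\min\{\sqrt\kappa,m^{1/4}\}\big),\qquad\Omega\big(m\min\{\kappa^{1/3},m\}\big).$$

If $m$ is too small to allow $R\ge2$, the corresponding term is $O(1)$. If $m<\kappa^{1/3}$, then $m\kappa^{1/3}\le\kappa$. Taking the largest of the three bounds proves the claim. ∎
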